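# A Combined Homotopy Method That Reaches the Whole Pareto Front of a Tame Nonconvex Multiobjective Programming Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a combined interior point homotopy with a moving weight vector for smooth multiobjective programs whose feasible set is compact and satisfies a positive linear independence condition. Under the assumptions of the generalized quasinormal cone theorem, it leads from every interior initial point to the KKT system, for almost every value of a perturbation. For tame data, such as polynomial or real analytic data, we prove that every point of the Pareto front is attained exactly from a set of initial data of positive measure. Random runs therefore recover the whole front almost surely. This needs no convexity, second order or cone condition. It does need a transversality condition on the auxiliary map for the equality constraints, which holds for the standard choice of that map. On a quadratic example, the earlier homotopies almost surely reach only the two ends of the front.

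## 1. Introduction

Inequalities between vectors are understood componentwise, $|\cdot|$ is the Euclidean norm, and $e=(1,\dots,1)^T$. We study the problem

$$
\text{(MOP)}\qquad \min f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0, \tag{1.1}
$$

where $f:R^n\to R^p$, $g:R^n\to R^m$ and $h:R^n\to R^s$ are of class $C^3$. Gradients are the columns of $\nabla f,\nabla g,\nabla h$. Put

$$
\Omega=\{g\le0,\ h=0\},\qquad \Omega_0=\{g<0,\ h=0\},\qquad B(x)=\{i:g_i(x)=0\},
$$

and $\Lambda^+=\{\lambda\ge0:e^T\lambda=1\}$.

Probability-one homotopies go back to Kellogg et al. [2] and Chow et al. [3]. Lin et al. [4] used a combined homotopy for convex MOP. Song and Yao [5] replaced convexity by the normal cone condition, and their assumptions were weakened in [6]. Zhao, Zhang, Yang and Liu [1] introduced auxiliary $C^2$ maps $\eta=(\eta_1,\dots,\eta_m)$ and $\beta=(\beta_1,\dots,\beta_s)$ and a generalized quasinormal cone condition. With $D_t=(1-t)\nabla h+t\beta$, $U=\operatorname{diag}(u)$ and componentwise powers, their homotopy is

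$$
\begin{bmatrix}
(1-t)(\nabla f\lambda+\nabla g\,u+t\eta u^2)+D_tz+t(x-x^0)\\
h(x)\\
Ug(x)-tU^0g(x^0)\\
(1-t)(1-e^T\lambda)e-t\big(\lambda^{\gamma}-(\lambda^0)^{\gamma}\big)
\end{bmatrix}=0,\qquad \gamma=\tfrac52 . \tag{1.2}
$$

Their main result [1, Theorem 3.3] asserts that almost every initial point lies on a smooth path whose limit set at $t=0$ is nonempty and consists of KKT points. The most recent version known to us is due to Ogunleye et al. [7], who impose the cone condition only at the initial point and report limited coverage of the Pareto front. The homotopies of [5] and [7] are (1.2) with $\eta=0$, $\beta=\nabla h$, and $\gamma=1$ and $3/2$, respectively.

These theorems do not say which KKT points can be obtained. One aim of [1] was to let the weights move, but (1.2) does not achieve this. If $t>0$ and $e^T\lambda<1$, its last row gives $\lambda\ge\lambda^0$, which contradicts $e^T\lambda^0=1$. The case $e^T\lambda>1$ is symmetric. Hence $\lambda\equiv\lambda^0$.

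It is classical that minimizers of weighted sums miss the nonconvex parts of a front [8]. Points of these parts are still KKT points, but Section 4 shows that (1.2) can miss them too. Continuation along the KKT set [9] can follow such parts, but it needs a known KKT point and regularity along the way.

We give a new homotopy for which the following statements hold. The assumptions $(C_1)$–$(C_5)$ are listed in Section 2.

1. Under $(C_1)$–$(C_4)$, the conclusion of [1, Theorem 3.3] holds for every interior initial point and almost every perturbation. The limit also satisfies a location condition in objective space, and for tame data it is a single point (Theorem 3.4).
2. Under $(C_1)$, $(C_2)$, $(C_5)$ and for tame data, paths with suitable parameters that start near a locally weakly efficient point stay near it and end at such a point. For arbitrary $C^3$ data this holds under quadratic growth (Theorem 3.5).
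3. Under the same conditions, every efficient value of a tame problem is attained exactly with positive probability, and random runs recover the whole front. Recovery also holds for almost every linear tilt of $C^3$ objectives (Theorem 3.6).

The scalarization we use is the reference point scalarization of Wierzbicki [10] and Pascoletti and Serafini [11]. Smoothing a maximum inside a combined homotopy appears in [12], and the proof of statement 1 follows the scheme of [1]. The main new results are statements 2 and 3.

Statement 2 is analogous to the stability theorem of Absil and Kurdyka [13] for gradient flows. Their argument relies on descent, whereas a homotopy path can turn back and climb. We control the climbing by a uniform bound on the number of turns.

Section 2 collects definitions and lemmas. Section 3 contains the homotopy and the main theorems. Section 4 gives the algorithm and two examples.

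## 2. Some Definitions and Properties

**Definition 2.1.** A point $\bar x\in\Omega$ is *efficient* if $x\in\Omega$ and $f(x)\le f(\bar x)$ imply $f(x)=f(\bar x)$. The set $\mathcal P$ of values of efficient points is the *Pareto front*. The point $\bar x$ is *(locally) weakly efficient* if no $x\in\Omega$ (near $\bar x$) has $f(x)<f(\bar x)$.

For a reference point $r\in R^p$ put

$$
F=f-r,\qquad \varphi(x)=\varphi_r(x)=\max_iF_i(x).
$$

A (local) minimizer of $\varphi_r$ on $\Omega$ is (locally) weakly efficient. Conversely, a locally weakly efficient $\bar x$ is a local minimizer for $r=f(\bar x)$. We say that $\varphi$ has *quadratic growth* at $\bar x$ if $\varphi(x)\ge\varphi(\bar x)+\kappa|x-\bar x|^2$ for some $\kappa>0$ and all $x\in\Omega$ near $\bar x$.

**Definition 2.2.** The data are *tame* if the restrictions of $f,g,h,\eta,\beta$ to some open neighbourhood of $\Omega$ are definable in one o-minimal expansion of the real field [16, 17]. For compact $\Omega$ this includes semialgebraic and real analytic data.

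**Lemma 2.3** (parametric Sard theorem; see [3]). *Let $0$ be a regular value of a $C^2$ map $H(y,\xi)$ from an open subset of $R^{k+1}\times R^n$ to $R^k$. Then $0$ is a regular value of $H(\cdot,\xi)$ for almost every $\xi$.*

**Lemma 2.4** (see [18]). *A connected one-dimensional manifold with exactly one boundary point is diffeomorphic to $[0,1)$.*

**Lemma 2.5** (see [16, 17]). *The following hold in an o-minimal expansion of the real field.*

*(a) A definable function on $(0,1)$ is $C^1$, monotone and of constant sign on some interval $(0,v_0)$.*

*(b) A definable family of nonempty sets has a definable selection.*

*(c) The members of a definable family have a uniformly bounded number of connected components, and these components form a definable family.*

We use the following assumptions. The last three refer to given points $x^0\in\Omega_0$ and $\bar x\in\Omega$.

- $(C_1)$ $\Omega_0$ is nonempty and bounded.
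- $(C_2)$ If $x\in\Omega$, $t\in[0,1]$, $y_i,w_i\ge0$ and $\sum_{i\in B(x)}(y_i\nabla g_i(x)+w_i\eta_i(x))+D_t(x)z=0$, then all $y_i$, $w_i$ and $z$ vanish.
- $(C_3)$ For every $x\in\Omega\setminus\{x^0\}$, $\ x^0\notin\{x+\sum_{i\in B(x)}w_i\eta_i(x)+\beta(x)z:\ w_i\ge0,\ z\in R^s\}$.
- $(C_4)$ $\nabla h(x^0)^T\beta(x^0)$ is nonsingular.
- $(C_5)$ $\nabla h(\bar x)^TD_t(\bar x)$ is nonsingular for all $t\in[0,1]$.

**Remark 2.6.** The assumptions of [1] give $(C_1)$–$(C_4)$ at every $x^0\in\Omega_0$. The cone condition is printed there for boundary points $x$ only. When $s>0$ it is also used at interior points, to solve the system at $t=1$, and we read it that way.

Condition $(C_2)$ with $t=0$ and $w=0$ is the Mangasarian–Fromovitz condition. So $\Omega_0$ is dense in $\Omega$, and $\Omega$ is compact by $(C_1)$. For $\eta=\nabla g$ and $\beta=\nabla h$, $(C_2)$ is exactly the Mangasarian–Fromovitz condition, and it implies $(C_5)$ on all of $\Omega$. If $s=0$, then $(C_5)$ is void.

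Write $L=\lambda^TF+u^Tg+z^Th$, so that $\nabla L=\nabla f\lambda+\nabla g\,u+\nabla h\,z$. For $x\in\Omega$ and $\tau\ge\varphi(x)$ put

$$
\sigma_i=\sqrt{-g_i(x)},\qquad \theta_i=\sqrt{\tau-F_i(x)},\qquad S=(x,\sigma,\theta).
$$

Consider a curve along which $S$ and $\tau$ are $C^1$. Differentiate $F_i+\theta_i^2=\tau$, $g_i+\sigma_i^2=0$ and $h=0$. Multiplying by $\lambda\in\Lambda^+$, $u$ and $z$ and adding gives

$$
\tau'=\nabla L^Tx'+2\sum_iu_i\sigma_i\sigma_i'+2\sum_i\lambda_i\theta_i\theta_i'. \tag{2.1}
$$

For $\mu>0$, call $(x,\lambda,u,z,\tau)$ *$\mu$-stationary* if $x\in\Omega$, $\tau\ge\varphi(x)$, $\lambda\in\Lambda^+$, $u\ge0$ and

$$
|\nabla L|\le\mu,\qquad u_i\sigma_i\le\mu,\qquad \lambda_i\theta_i\le\mu\quad\text{for all } i.
$$

The next lemma adapts Kurdyka's gradient inequality [14] to such points.

**Lemma 2.7.** *Let $\Omega$ be compact, let the data be tame, and fix $r$ and $\bar x\in\Omega$. There are $v_0>0$ and a continuous nondecreasing $\psi:[0,\infty)\to[0,\infty)$, of class $C^1$ on $(0,v_0)$ and with $\psi(0)=0$, such that*

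$$
\mu\,\psi'(v)\ge1
$$

*for every $\mu$-stationary point with $v:=\tau-\varphi(\bar x)\in(0,v_0)$.*

*Proof.* For $v>0$ let $\mu_*(v)$ be the infimum of those $\mu$ for which a $\mu$-stationary point with $\tau=\varphi(\bar x)+v$ exists. This function is definable, and it is finite because we may take $x=\bar x$. On some interval $(0,v_0)$ it is either identically zero or positive.

Select definably a $\mu(v)$-stationary point at each level $v$, with $\mu(v)=v$ in the first case and $\mu(v)=2\mu_*(v)$ in the second. After shrinking $v_0$, the coordinates of $S(v)$ are bounded, monotone and $C^1$. Hence $\|S'\|_1$ is integrable on $(0,v_0)$. Since $\tau'=1$, (2.1) gives

$$
1\le2\mu(v)\|S'(v)\|_1 .
$$

As $1/v$ is not integrable, the first case is impossible. In the second case take $\psi(v)=4\int_0^{\min(v,v_0)}\|S'\|_1$. Then $\mu\psi'(v)\ge\mu_*(v)\psi'(v)\ge1$. ∎

For $\mu=0$, the following lemma corresponds to the isolatedness result of Anitescu [15].

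**Lemma 2.8.** *Let $\varphi$ have quadratic growth at $\bar x$, and let $A>0$. No $x\in\Omega\setminus\{\bar x\}$ sufficiently near $\bar x$ admits $\mu\ge0$, $\lambda\in\Lambda^+$, $u\ge0$ and $z$ with $|u|+|z|\le A$ and*

$$
\nabla L(x)=-\mu(x-\bar x),\qquad u_ig_i(x)=0,\qquad \lambda_i(\varphi(x)-F_i(x))=0\quad\text{for all } i. \tag{2.2}
$$

*Proof.* Suppose that there are such points $x_k=\bar x+\rho_kd_k$, with $\rho_k\downarrow0$ and $|d_k|=1$. Let $L_k$ be their Lagrangians. We may assume that $d_k\to d$ and that $(\lambda,u,z)$ converges. Let $L_*$ be the limiting Lagrangian and $q=d^T\nabla^2L_*(\bar x)d$.

We have $L_k(\bar x)\le\varphi(\bar x)\le\varphi(x_k)=L_k(x_k)$. Taylor expansion at $x_k$ gives

$$
0\ge L_k(\bar x)-L_k(x_k)=\big(\mu_k+q/2+o(1)\big)\rho_k^2 .
$$

So $q\le0$ and $\mu_k$ is bounded. Hence $\nabla L_*(\bar x)=0$.

A component of $\lambda$ or $u$ that is positive in the limit is positive for large $k$. By (2.2), $L_*(x_k)=\varphi(x_k)$ for large $k$, and so $L_*(\bar x)=\varphi(\bar x)$. Therefore $\varphi(x_k)-\varphi(\bar x)=(q/2+o(1))\rho_k^2$, which contradicts quadratic growth. ∎

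## 3. Main Results

The KKT system of MOP is

$$
\nabla f\lambda+\nabla g\,u+\nabla h\,z=0,\qquad Ug(x)=0,\qquad x\in\Omega,\quad u\ge0,\quad\lambda\in\Lambda^+. \tag{3.1}
$$

We seek solutions that also satisfy the location condition

$$
\tau=\varphi_r(x),\qquad f_i(x)=r_i+\tau\quad\text{whenever }\lambda_i>0. \tag{3.2}
$$

Fix positive vectors $b\in R^p$ and $c\in R^m$ once and for all. For a parameter

$$
\pi=(r,x^0,K,\xi)\in\Pi:=R^p\times\Omega_0\times(0,\infty)\times R^n
$$

and $\omega=(x,\lambda,u,z,\tau)$, define

$$
H(\omega,t)=\begin{bmatrix}
(1-t)(\nabla f\lambda+\nabla g\,u+t\eta u^2+t\xi)+D_tz+Kt(x-x^0)\\
h(x)\\
Ug(x)+t^2c\\
\operatorname{diag}(\lambda)(\tau e-f(x)+r)-t^2b\\
e^T\lambda-1
\end{bmatrix}. \tag{3.3}
$$

Let $Z$ be the set of zeros with $\lambda>0$, $u>0$ and $0<t\le1$. On $Z$ we have $x\in\Omega_0$ and

$$
0<\tau-\varphi(x)\le t^2e^Tb. \tag{3.4}
$$

The last three rows determine $(u,\lambda,\tau)$ from $(x,t)$, because $\sum_it^2b_i/(\tau-F_i)=1$ has exactly one root $\tau>\varphi(x)$. Their Jacobian in $(u,\lambda,\tau)$ is nonsingular, because $g<0$ and $\sum_i\lambda_i/(\tau-F_i)>0$. These rows also show that $Z\cap\{t\ge\varepsilon\}$ is closed for every $\varepsilon>0$.

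Let $(\omega^0,1)$ be the point of $Z$ with $x=x^0$, $z=0$ and $t=1$. Any positive $\lambda^0\in\Lambda^+$ and $u^0$ can be obtained by a choice of $b$ and $c$. The *path* $\Gamma$ is the connected component of $(\omega^0,1)$ in

$$
Z'=(Z\cap\{t<1\})\cup\{(\omega^0,1)\}.
$$

Call $\pi$ *regular* if $DH$ has full rank on $Z\cap\{t<1\}$. The nonregular parameters form a $\sigma$-compact set. We give $\Omega_0$ its surface measure.

The perturbation $t(1-t)\xi$ is a standard device. We need it because $\Omega_0$ is a null subset of $R^n$ when $s>0$. Varying $x^0$ in all $n$ directions, as in the rank computation of [1], then gives no information about almost every point of $\Omega_0$.

**Theorem 3.1.** *Let $(C_1)$ and $(C_2)$ hold, and let $(C_4)$ hold at $x^0$. For all $r$ and $K$, the parameter is regular for almost every $\xi$. For a regular parameter, $\Gamma$ is a $C^2$ curve diffeomorphic to $[0,1)$ that starts from $(\omega^0,1)$.*

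*Suppose in addition that $\Gamma$ is bounded and that its closure contains no other point with $t=1$. Then $t\to0$ along $\Gamma$, the limit set $T\times\{0\}$ is nonempty, and every point of $T$ solves (3.1) and (3.2).*

*Proof.* At a zero with $0<t<1$, the derivative of the first row in $\xi$ is $t(1-t)I$. The matrix $\nabla h$ has rank $s$ by $(C_2)$, and the last three rows have a nonsingular Jacobian in $(u,\lambda,\tau)$. So Lemma 2.3 applies.

At $(\omega^0,1)$ the first two rows do not depend on $(u,\lambda,\tau)$. Their Jacobian in $(x,z)$ is

$$
\begin{bmatrix}KI&\beta(x^0)\\ \nabla h(x^0)^T&0\end{bmatrix},
$$

which is nonsingular by $(C_4)$. Thus, for a regular parameter, $Z'$ is a one-dimensional manifold whose only boundary point is $(\omega^0,1)$, and Lemma 2.4 applies to $\Gamma$.

Under the additional hypothesis, each set $\Gamma\cap\{t\ge\varepsilon\}$ is compact, so $t\to0$. Boundedness gives $T\ne\emptyset$. Passing to the limit in (3.3) and (3.4) gives (3.1) and (3.2). ∎

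We call $\Gamma$ *successful* if it is bounded and $t\to0$ along it. We say that it *ends at* $x^*$ if, in addition, $x\to x^*$.

Let $X$ be the vector of signed maximal minors of $DH$. For a regular parameter it is a nonvanishing tangent field on $Z'$. With arc length as the variable, $\Gamma$ therefore solves

$$
(\dot\omega,\dot t)=\pm X/|X|,\qquad (\omega,t)(0)=(\omega^0,1), \tag{3.5}
$$

where the sign is fixed by $\dot t(0)<0$.

**Lemma 3.2.** *Under $(C_1)$ and $(C_2)$ there is a constant $C$, independent of $\pi$, such that $y=(1-t)u$ and $w=t(1-t)u^2$ satisfy*

$$
|y|+|w|+|z|\le C\big(1+t|\xi|+Kt|x-x^0|\big)\quad\text{on } Z.
$$

*Proof.* The first row of (3.3) reads

$$
\nabla g\,y+\eta w+D_tz=-(1-t)(\nabla f\lambda+t\xi)-Kt(x-x^0). \tag{3.6}
$$

Suppose that the bound fails along a sequence of parameters and zeros. We may assume that $x\to x^*\in\Omega$ and $t\to t^*$. For $i\notin B(x^*)$, the number $u_i=t^2c_i/|g_i(x)|$ stays bounded. Divide (3.6) by $|y|+|w|+|z|$ and pass to a convergent subsequence. The limit contradicts $(C_2)$. ∎

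**Lemma 3.3.** *Let $(C_1)$ and $(C_2)$ hold and let the data be tame. There is an integer $N$ with the following property. For every regular $\pi$ satisfying $(C_4)$, the path $\Gamma$ splits into at most $N$ subarcs, on each of which all coordinates of $(\omega,t)$ and $S$ are monotone.*

*Proof.* Let $\chi$ be one of these coordinates. The subsets of $Z\cap\{t<1\}$ on which $D\chi\cdot X$ is positive, or negative, form definable families in $\pi$. By Lemma 2.5(c), they meet $\Gamma$ in a uniformly bounded number of open arcs. Cut $\Gamma$ at the ends of all these arcs. ∎

**Theorem 3.4** (global convergence). *Let $(C_1)$ and $(C_2)$ hold, and let $x^0\in\Omega_0$ be any point at which $(C_3)$ and $(C_4)$ hold. For every $r$, every $K>0$ and almost every $\xi$, the path $\Gamma$ is a successful smooth curve. Its limit set $T$ is nonempty and consists of solutions of (3.1) and (3.2). If the data are tame, then $\Gamma$ has finite length and $T$ is a single point.*

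*Proof.* At $t=1$ the first row gives $x^0=x+\beta(x)z/K$. Then $x=x^0$ by $(C_3)$ and $z=0$ by $(C_2)$. So $(\omega^0,1)$ is the only point of $Z$ with $t=1$.

The variables $x,\lambda,\tau,y,w,z$ are bounded on $Z$, by (3.4) and Lemma 3.2. Suppose that $|u|\to\infty$ along a sequence. Then $t\to1$, and along a subsequence $x\to x^*$ with $B(x^*)\neq\emptyset$. In particular $x^*\ne x^0$. Moreover $y_i^2=(1-t)w_i/t\to0$ for all $i$, and $w_i\to0$ for $i\notin B(x^*)$. A limit of (3.6) is then

$$
K(x^0-x^*)=\sum_{i\in B(x^*)}w_i^*\eta_i(x^*)+\beta(x^*)z^*,\qquad w_i^*\ge0,
$$

which contradicts $(C_3)$. So $Z$ is bounded, and Theorem 3.1 applies. For tame data, boundedness and Lemma 3.3 give finite length, and hence a single limit. ∎

The next theorem uses no cone condition. In the tame case the minimizer may be nonisolated and arbitrarily degenerate.

**Theorem 3.5** (attraction). *Let $(C_1)$ and $(C_2)$ hold. Fix $r$, and let $\bar x$ be a local minimizer of $\varphi_r$ on $\Omega$ at which $(C_5)$ holds. Assume that*

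*(T) the data are tame, or*

*(Q) $\varphi_r$ has quadratic growth at $\bar x$.*

*For every $\delta>0$ there is $\delta'>0$ such that, for every compact set*

$$
Q\subset\{x^0\in\Omega_0:|x^0-\bar x|<\delta'\}\times R^n,
$$

*the following holds for some $K_0$. If $(x^0,\xi)\in Q$, $K\ge K_0$ and $\pi$ is regular, then $\Gamma$ is successful, $|x-\bar x|<\delta$ along $\Gamma$, and $\Gamma$ ends at a local minimizer $x^*$ of $\varphi_r$ with $\varphi_r(x^*)=\varphi_r(\bar x)$. In case (Q), $x^*=\bar x$.*

*Proof.* Fix a ball about $\bar x$ on which $(\nabla h^TD_t)^{-1}$ is uniformly bounded and on whose intersection with $\Omega$ we have $\varphi\ge\varphi(\bar x)$. In particular $(C_4)$ holds in this ball. We may decrease $\delta$, so let it be smaller than the radius of the ball and than $1/4$. We always take $\delta'<\delta/2$.

We consider only zeros with $|x-\bar x|\le\delta$, and write

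$$
\rho=|x-x^0|\le2\delta,\qquad \mu=\frac{Kt}{1-t}\in(0,\infty].
$$

The quantities below are chosen in the order $\delta,\delta',Q,\rho_0,M,K_0$. Constants denoted by $C$, $A$ and $A'$ are independent of all of them. Constants $C_Q$ are independent of $M$ and $K$. The symbol $o(1)$ refers to $K\to\infty$ with the earlier choices fixed, uniformly over $Q$ and over the zeros considered.

*Step 1: zeros close to $x^0$.* Choose $\rho_0\in(0,\delta']$ so that every $g_i$ is bounded above by a negative constant on the balls $|x-x^0|\le\rho_0$, $(x^0,\xi)\in Q$. If $\rho\le\rho_0$, then $|u|\le C_Q$. Dividing the first row of (3.3) by $Kt$ gives

$$
|x-x^0+D_tz/(Kt)|\le C_Q/\mu .
$$

Since $h(x)=h(x^0)=0$, we have $|\nabla h(x)^T(x-x^0)|\le C\rho^2$. Applying $\nabla h(x)^T$ therefore yields $|z|/(Kt)\le C\rho^2+C_Q/\mu$, and so $\rho\le C\rho^2+C_Q/\mu$. For small $\delta$ we obtain

$$
\rho\le\rho_0\quad\Longrightarrow\quad\rho\le C_Q/\mu. \tag{3.7}
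$$

*Step 2: zeros with $\mu\le M$.* Here $t\le\mu/K=o(1)$ and $Kt\le\mu$. For large $K$, Lemma 3.2 gives

$$
|u|+|z|\le C(1+\mu\rho). \tag{3.8}
$$

Dividing the first row of (3.3) by $1-t$ gives

$$
\nabla L=-\mu(x-x^0+\zeta),\qquad \zeta=\frac{(1-t)(\eta u^2+\xi)+\beta z}{K}=o(1). \tag{3.9}
$$

The factors $t^2$ in (3.3) give

$$
u_i\sigma_i=t\sqrt{c_iu_i}=\mu\,o(1),\qquad \lambda_i\theta_i=t\sqrt{b_i\lambda_i}=\mu\,o(1). \tag{3.10}
$$

Take the inner product of (3.9) with $x^0-x$. Use (3.8), the relation $-u_ig_i=t^2c_i$, and

$$
\nabla g_i(x)^T(x^0-x)\le-g_i(x)+C\rho^2,\qquad |\nabla h(x)^T(x^0-x)|\le C\rho^2 .
$$

The result is $\mu\rho^2\le C\rho+C\mu\rho^3+o(1)$. For small $\delta$ the cubic term can be absorbed on the left. Hence there are $A'$ and $A$ such that, for large $K$,

$$
\mu\le M,\ \ \rho\ge\rho_0\quad\Longrightarrow\quad\mu\rho\le A',\ \ |u|+|z|\le A. \tag{3.11}
$$

We take $A$ at least as large as the constant in (3.8).

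Now choose $M>\max(A',C_Q)/\rho_0$, with $C_Q$ from (3.7). By (3.7), no zero has $\mu\ge M$ and $\rho=\rho_0$. By (3.11), no zero has $\mu=M$ and $\rho\ge\rho_0$. This implies:

$(*)$ On an initial arc of $\Gamma$ contained in $|x-\bar x|\le\delta$, every point with $\mu\ge M$ has $\rho<\rho_0$.

Indeed, go back from such a point to the nearest point with $\mu=M$, or to the start if there is none. There $\rho<\rho_0$, and $\rho$ cannot equal $\rho_0$ in between.

*Step 3: the path stays in the ball in case (Q).* Take $\delta$ so small that Lemma 2.8, with the constant $A$, applies for $0<|x-\bar x|\le\delta$. We claim that for some $\delta'$, every $Q$ and all large $K$, no zero has $|x-\bar x|=\delta$ and $\mu\le M$.

Otherwise let $\delta'\to0$, and choose $K$ large enough at each stage. This gives a sequence of such zeros with $x^0\to\bar x$, $t\to0$ and $\zeta\to0$, for which (3.11) holds. Since $\rho>\delta/2>\rho_0$, the numbers $\mu$ and the multipliers are bounded. A limit solves (2.2) with $|x-\bar x|=\delta$, which contradicts Lemma 2.8.

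By the claim and $(*)$, the path never reaches the sphere $|x-\bar x|=\delta$.

*Step 4: the path stays in the ball in case (T).* Take $v_0$ and $\psi$ from Lemma 2.7, and $N$ from Lemma 3.3. Let $\ell>0$ be a Lipschitz constant of $\varphi$ on the fixed ball, and let $\ell\delta<v_0/2$. Define

$$
G(\rho)=\Big(\rho^2+2\psi\big(\ell(\rho+2\delta')\big)+\delta'\Big)^{1/2}.
$$

The function $G$ is nondecreasing, and $G(\rho)\ge\rho$. It is jointly continuous in $(\rho,\delta')$ and vanishes at $(0,0)$. We can therefore choose $\delta'$ so small that the $N$th iterate satisfies $G^N(\delta')<\delta/2$.

Suppose that $\Gamma$ first reaches $|x-\bar x|=\delta$ at a point $P_1$. There $\rho>\delta/2$, so $\mu<M$ by $(*)$. Let $P_0$ be the last earlier point with $\mu=M$. By $(*)$, $\rho<\delta'$ at $P_0$.

Let $K$ be large. By (3.9) and (3.10), every point of the arc $P_0P_1$ is $\mu$-stationary. By (3.4), its level $v=\tau-\varphi(\bar x)$ satisfies

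$$
0<v<v_0,\qquad v\le\ell(\rho+2\delta'). \tag{3.12}
$$

Insert (3.9) and (3.10) in (2.1) and divide by $\mu$. Along the arc,

$$
\Big(\frac{\rho^2}{2}\Big)'\le-\frac{v'}{\mu}+o(1)\|S'\|_1 . \tag{3.13}
$$

Split the arc into at most $N$ subarcs as in Lemma 3.3. On each of them $\int\|S'\|_1\le C$, because the coordinates of $S$ are bounded and monotone.

If $v$ is nondecreasing on a subarc, then $-v'/\mu\le0$. If $v$ is nonincreasing, Lemma 2.7 gives $-v'/\mu\le-(\psi\circ v)'$. Let $\rho_1$ and $v_1$ be the values at the beginning of the subarc. In both cases, integrating (3.13) and using (3.12) gives, for large $K$,

$$
\rho^2\le\rho_1^2+2\psi(v_1)+o(1)\le G(\rho_1)^2
$$

throughout the subarc. Hence $\rho\le G^N(\delta')<\delta/2$ at $P_1$, a contradiction.

*Step 5: the end of the path.* In both cases $\Gamma$ stays in $|x-\bar x|<\delta$. The multiplier $z$ is bounded by Lemma 3.2. The multiplier $u$ is bounded by $(*)$ where $\mu\ge M$, and by (3.8) elsewhere. A point of the closure of $\Gamma$ with $t=1$ has $\rho\le\rho_0$ by $(*)$. It therefore has $x=x^0$ by (3.7), and $z=0$ by $(C_2)$. By Theorem 3.1, $\Gamma$ is successful.

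In case (Q), every limit point solves (2.2) with $\mu=0$, and $|u|+|z|\le A$ by (3.8). So its $x$-component is $\bar x$.

In case (T), the limit is unique by Lemma 3.3. It is $\mu$-stationary for every $\mu>0$, and its level $v=\varphi(x^*)-\varphi(\bar x)$ lies in $[0,v_0/2]$. Lemma 2.7 forces $v=0$. Since $x^*$ is interior to the fixed ball, it is a local minimizer. ∎

Now draw parameters $\pi_1,\pi_2,\dots$ independently from a distribution with an everywhere positive density on $\Pi$. Let $Y_k$ be the set of values $f(x^*)$ of those among the first $k$ paths that end at a weakly efficient point $x^*$. Put

$$
d_k=\sup_{y\in\mathcal P}\operatorname{dist}(y,Y_k).
$$

**Theorem 3.6** (the whole front is reached). *Let $(C_1)$ and $(C_2)$ hold, and let $(C_5)$ hold at every point of $\Omega$.*

*(a) Let the data be tame. For every $r$, and for almost all $(x^0,K,\xi)$ in a nonempty open set depending on $r$, the path ends at a global minimizer $x^*$ of $\varphi_r$. If $r\in\mathcal P$, then $f(x^*)=r$.*

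*(b) For tame data, $d_k\to0$ almost surely. For arbitrary $C^3$ data the same holds for the objectives $f_i(x)-a^Tx$, $i=1,\dots,p$, for almost every $a\in R^n$.*

*(c) Let the data be semialgebraic, and let the density be bounded below by a positive multiple of some power of $1/(1+|\pi|)$. There are $C$ and $\kappa$, depending on the data and the density, such that for all $\varepsilon,\alpha\in(0,1/2)$,*

$$
k\ge C\varepsilon^{-\kappa}\log\frac1{\varepsilon\alpha}\quad\Longrightarrow\quad \operatorname{Prob}(d_k\le\varepsilon)\ge1-\alpha .
$$

*Proof.* (a) Apply Theorem 3.5 at a global minimizer of $\varphi_r$. Since $\Omega_0$ is dense in $\Omega$, we can take $Q$ with nonempty interior in $\Omega_0\times R^n$. Almost all parameters with $(x^0,\xi)\in\operatorname{int}Q$ and $K>K_0$ are regular, by Theorem 3.1. If $r\in\mathcal P$, then $\varphi_r(x^*)\le0$. So $f(x^*)\le r$, and efficiency gives equality.

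The same proof works without tameness whenever $\varphi_r$ has a global minimizer with quadratic growth.

(b) We first show that tilting produces such minimizers. For fixed $r$, the function $\varphi^*(a)=\max_{x\in\Omega}(a^Tx-\varphi_r(x))$ is finite and convex. By Alexandrov's theorem [19] it has a second order expansion at almost every $a$. For such $a$ the maximizer is $\bar x=\nabla\varphi^*(a)$, and

$$
\varphi^*(a+d)\le\varphi^*(a)+\bar x^Td+C|d|^2\quad\text{for small } d.
$$

For $x\in\Omega$ near $\bar x$, take $d=(x-\bar x)/(2C)$. This gives

$$
\varphi_r(x)-a^Tx\ge\varphi_r(\bar x)-a^T\bar x+|x-\bar x|^2/(4C).
$$

The set of pairs $(r,a)$ admitting a global minimizer with quadratic growth is a countable union of closed sets. By Fubini's theorem, for almost every $a$ the tilted problem satisfies the conclusion of (a) for almost every $r$. This property is all that we use below.

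For $y\in\mathcal P$ and $\varepsilon>0$, let $E(y,\varepsilon)$ be the set of regular $\pi$ whose path ends at a global minimizer $x^*$ of $\varphi_r$ with $|f(x^*)-y|<\varepsilon$. This is a Borel set. Indeed, solutions of (3.5) depend continuously on $\pi$ on compact arcs, and the defining properties can be expressed by countably many conditions on such arcs.

Every global minimizer $x$ of $\varphi_r$ satisfies $\varphi_r(x)\le|r-y|$, and so $f(x)\le y+2|r-y|e$. As $r\to y$, compactness and the efficiency of $y$ force $f(x)\to y$. Thus, for almost every $r$ near $y$, the $r$-section of $E(y,\varepsilon)$ has positive measure. So $E(y,\varepsilon)$ has positive probability, and almost surely some $\pi_j$ lies in it. Apply this to a finite $\varepsilon$-net of the bounded set $\mathcal P$, for $\varepsilon=1,1/2,1/3,\dots$.

(c) By Lemma 2.5(c), the sets $E(y,\varepsilon)$ form a semialgebraic family. Each has positive measure, and hence nonempty interior in $\Pi$.

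Let $R(\varepsilon)$ be the supremum of those $\varrho\in(0,1]$ for which every $E(y,\varepsilon)$, $y\in\mathcal P$, contains a ball of $\Pi$ of radius $\varrho$ whose centre satisfies $|\pi|\le1/\varrho$, $K\ge\varrho$ and $g(x^0)\le-\varrho e$. A finite $\varepsilon/2$-net of $\mathcal P$ shows that $R(\varepsilon)>0$. Since $R$ is semialgebraic and nondecreasing, it is bounded below on $(0,1/2)$ by a positive multiple of a power of $\varepsilon$.

Near the compact set $\Omega$, the set $\{h=0\}$ is a $C^2$ manifold and $g$ is Lipschitz. So each such ball has measure at least a fixed multiple of $\varrho^{\dim\Pi}$. With the bound on the density, $\operatorname{Prob}E(y,\varepsilon/2)\ge\varepsilon^\kappa/C$ for some $C$ and $\kappa$, uniformly in $y$.

Take an $\varepsilon/2$-net of $\mathcal P$ with at most $C\varepsilon^{-p}$ points. The union bound gives $\operatorname{Prob}(d_k>\varepsilon)\le C\varepsilon^{-p}\exp(-k\varepsilon^\kappa/C)$, which proves (c). ∎

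**Remark 3.7.** With $\eta=\nabla g$ and $\beta=\nabla h$, the assumptions $(C_1)$, $(C_2)$, $(C_5)$ of Theorem 3.6 hold on every nonempty compact feasible set that satisfies the Mangasarian–Fromovitz condition. If the cone condition also holds, Theorem 3.4 adds that almost every run yields KKT points. We do not claim that every run yields an efficient point, and the exponent $\kappa$ is not explicit.

## 4. Algorithm and Examples

**Algorithm 4.1.**

*Step 1.* Draw $(r,x^0,K,\xi)$. To aim at a prescribed reference point, fix $r$ and draw only the other components.

*Step 2.* Compute $\omega^0$ from the last three rows of (3.3), with $x=x^0$, $z=0$ and $t=1$.

*Step 3.* Follow (3.5), for example by the Euler–Newton method [1, 20]. If $t\to0$, record the limit points.

*Step 4.* Repeat with independent draws, and collect the objective values.

The theorems concern the exact paths. The examples below are solved exactly, and no numerical experiment is reported. We first apply the classical orientation rule for continuation paths [20] to the earlier homotopies.

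**Proposition 4.2.** *Let $s=0$, and let $0$ be a regular value of (1.2), for any $\eta$ and any $\gamma>0$. Suppose that the path from the initial point has a limit point at $t=0$ with $x^*\in\Omega_0$. Then $\det\sum_i\lambda_i^0\nabla^2f_i(x^*)\ge0$.*

*Proof.* Substitute $\lambda=\lambda^0$ and $u_i=tu_i^0g_i(x^0)/g_i(x)$ into the first row. This gives a $C^2$ equation $\Phi(x,t)=0$ on $\Omega_0\times[0,1]$, with

$$
\Phi_x(x^0,1)=I,\qquad \Phi_x(x^*,0)=\sum_i\lambda_i^0\nabla^2f_i(x^*).
$$

The tangent of the path is a continuous nonzero multiple of the vector of signed minors of $D\Phi$. At the start $\dot t<0$ and $\det\Phi_x=1$. Hence $\det\Phi_x>0$ wherever $\dot t<0$.

Suppose that $\Phi_x(x^*,0)$ is nonsingular. The zeros near $(x^*,0)$ then form a graph over $t$. Its part with $t>0$ is a terminal arc of the path, and $\dot t<0$ on this arc. So the determinant is positive. ∎

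**Example 4.3.** Consider

$$
\min\ \Big(x_1-\tfrac14x_1^2+x_2^2,\ \ -x_1-\tfrac14x_1^2+x_2^2\Big)\quad\text{s.t.}\quad x_1^2+x_2^2-1\le0 .
$$

With $\eta=\nabla g$, all of $(C_1)$–$(C_5)$ hold. On $[-1,1]\times\{0\}$ the first objective increases strictly and the second decreases strictly, so this segment is the efficient set. The second component of the stationarity equation is $2(1+u)x_2=0$, so every KKT point lies on the segment.

Every weighted sum has Hessian $\operatorname{diag}(-1/2,2)$, whose determinant is negative. By Proposition 4.2, regular paths of the homotopies in [1, 5, 7] can end only at $(\pm1,0)$, whatever the weights. For almost all initial points, these methods miss the entire front except its two ends.

For (3.3), let $|r_1-r_2|<2$. At $x_1=1$, stationarity requires $\lambda_2>0$, and then (3.2) gives $r_1-r_2\ge2$. So $x_1=1$ is excluded, and so is $x_1=-1$ by symmetry. At an interior KKT point both weights are positive, and (3.2) gives $2x_1=r_1-r_2$. Hence, for every $x^0$ and $K$ and almost every $\xi$, the path ends at

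$$
x^*=\big((r_1-r_2)/2,\ 0\big).
$$

Every one of the missed points is obtained in this way.

**Example 4.4.** Tameness cannot be replaced by $C^\infty$ smoothness in Theorem 3.6(a). Let $n=1$, $g(x)=x^2-1$ and $\eta=g'$, and let every objective equal

$$
q(x)=\exp(-1/x^2)\big(2+\sin(1/x^4)\big),\qquad q(0)=0 .
$$

The only efficient point is $0$, and critical points of $q$ accumulate at $0$ from both sides.

At points with $q'(x)=0$ and $u=t^2c/|g(x)|$, the first row of (3.3) divided by $t$ tends to $\xi-Kx^0$ as $(x,t)\to(0,0)$. Let $\xi\ne Kx^0$. Then no zero near $(0,0)$ lies over a critical point of $q$, including $x=0$. A path ending at $0$ would have to pass over such critical points arbitrarily late. So, for almost every parameter, the path does not end at the efficient point.
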